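# Sharp positivity threshold for the $f$-truncated unbiased $\mathrm M^2$-covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased sample covariances always form a covariance sequence, whereas unbiased ones may not. We determine how many unbiased lags can be kept before positivity is lost. For $N$ samples of a linear process with coercive spectrum, the number is asymptotic in probability to $N(\log\log N)^2/(4\log N)$. This holds for any BIBO stable filter, any number of channels and any i.i.d. driving noise with $2+\delta$ moments. We also prove the corresponding sharp threshold for $\mathrm M^2$ (multivariate and multidimensional) random fields. As applications, we locate the breakdown of the Levinson recursion and of exact covariance extension.

**Keywords:** Covariance extension, Periodogram, Positivity, Spectral estimation

## 1 Introduction

Many procedures in control and signal processing start from finitely many sample covariances and require them to be the covariances of some stationary process. Examples are autoregressive modelling, maximum entropy spectral estimation and rational covariance extension [1, 2].

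Two normalizations are in common use. Dividing the lag-$k$ sum by the sample size $N$ introduces a bias but guarantees positivity [3]. Dividing by $N-|k|$ removes the bias and forfeits the guarantee, as textbooks point out [1].

Falconi, Ferrante and Zorzi [4] study the $f$-truncated periodogram, which retains the lags up to $n=f(N)$. They prove its mean-square consistency for Gaussian $\mathrm M^2$ fields, under the same conditions on $f$ for both normalizations. They also propose truncation as a remedy for the lack of positivity of the unbiased periodogram. This suggests a question: *for which functions $f$ do the retained unbiased lags agree with some spectral density?*

We show that there is a sharp threshold, which for a time series is
$$f(N)=\frac{N(\log\log N)^2}{4\log N}.$$
For fields on $\mathbb Z^d$ it has order $N(\log\log N)^{1+1/d}/(\log N)^{1/d}$. The constant depends only on the shape of the set of lags, through an extremal problem for band-limited functions. It is explicit for $d=1$, and for spherical truncation in every dimension.

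To our knowledge, earlier results give only sufficient conditions. The estimates in [4] imply positivity when $n=o(\sqrt N)$. Finer bounds on the uniform error of spectral estimators [5, 6] need $N/n$ to exceed a multiple of $\log n$. They therefore stop at order $N/\log N$, short of the threshold, and they do not show that positivity ever fails.

The closest work in method is that of Onatski and Kargin [7]. For Gaussian white noise and $n$ proportional to $N$, they show that the smallest eigenvalue of a Toeplitz Gram matrix is $o_P(\exp(-\beta\log^{1/3}N))$ for some $\beta>0$. They test the matrix against many nearly independent translates of a concentrated window, and we use this idea in Lemma 5. Their matrices are always positive semidefinite. Our question requires matching upper and lower exponents when $n=o(N)$, together with the sign and size of the bias correction. An extremal problem for band-limited functions also governs the largest eigenvalue of a random Toeplitz matrix [8]. As in that work, we remove Gaussianity by Chatterjee's form of the Lindeberg method [9].

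Section 2 states the result for time series, and Subsection 2.1 applies it to autoregressive fitting. Section 3 contains the general theorems and all proofs, and Subsection 3.1 treats covariance extension. Conclusions are drawn in Section 4.

*Notations:* The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure $\mu$, and $|\theta|$ is the max-norm distance of $\theta\in\mathbb T^d$ from $0$. Integrals with no indicated measure are over $\mathbb T^d$, or the indicated subset, with respect to $\mu$. We write $\|\cdot\|$ for Euclidean and operator norms, $(\cdot)^*$ for the conjugate transpose, and $\log^+=\max(\log,0)$. An event holds *w.h.p.* if its probability tends to one as $N\to\infty$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

## 2 Unidimensional case

Consider the $\mathbb R^m$-valued process
$$y(t)=\sum_s M(t-s)\,\mathbf e(s),\tag{1}$$
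with $s,t\in\mathbb Z$, under the following assumptions.

* **(A1)** The real matrix filter is BIBO stable: $\sum_s\|M(s)\|<\infty$.
* **(A2)** The real vectors $\mathbf e(s)$ are i.i.d., with zero mean, identity covariance and $\mathbb E\|\mathbf e(s)\|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.
* **(A3)** The spectral density $\Phi(\theta)=\sum_kR_ke^{-i\langle k,\theta\rangle}$, where $R_k=\mathbb E\,y(t+k)y(t)^\top$, is coercive: $\Phi\succeq cI$.

Given $y(1),\dots,y(N)$, the unbiased sample covariances are
$$\hat R^u_k=\frac1{N-k}\sum_{t=1}^{N-k}y(t+k)y(t)^\top,\qquad \hat R^u_{-k}=(\hat R^u_k)^\top,\qquad 0\le k<N.$$
Let $\hat T_n=[\hat R^u_{s-t}]_{s,t=0}^n$.

**Theorem 1.** *Assume (A1)–(A3), fix $\varepsilon\in(0,1)$, and put*
$$n_N^*=\frac{N(\log\log N)^2}{4\log N}.$$
*Then w.h.p. $\hat T_n$ is positive definite for every $n\le(1-\varepsilon)n_N^*$, and has a negative eigenvalue for every $n$ with $(1+\varepsilon)n_N^*\le n<N$.*

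This is the case $d=1$ of Theorem 2, proved in Section 3.

**Remark 1.** The threshold has the following informal explanation. Put $L=N/n$. The chance that the periodogram has a dip near a given frequency, deep and wide enough to give the *biased* Toeplitz matrix an eigenvalue $e^{-a}$, is about $\exp(-La^2/4)$. There are about $N$ frequencies to try, so the deepest dip has $La^2/4\approx\log N$. At such a dip, removing the bias lowers the quadratic form by about $1/L$. Positivity is therefore lost when $a\approx\log L$, that is, when $L\log^2L\approx4\log N$.

### 2.1 Autoregressive model fitting

Let $m=1$, and run the Levinson–Durbin recursion on $\hat R^u_0,\hat R^u_1,\dots$, obtaining the sample partial autocorrelations $\pi_1,\pi_2,\dots$. While $\hat T_{n-1}\succ0$, we have
$$\frac{\det\hat T_n}{\det\hat T_{n-1}}=\hat R_0^u\prod_{j=1}^n(1-\pi_j^2),$$
and the Yule–Walker model of order $n$ is stable exactly when $|\pi_n|<1$ [1]. By Theorem 1, the first order at which a partial autocorrelation leaves $(-1,1)$ is $(1+o_P(1))n_N^*$. This is also the first order at which the fitted model is not stable.

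## 3 Multidimensional random fields

Now let $s,t\in\mathbb Z^d$ in (1), keep (A1)–(A3), and observe $y$ on $\{1,\dots,N\}^d$. The biased and unbiased sample covariances are
$$\hat R^b_k=N^{-d}\sum_ty(t+k)y(t)^\top,\qquad \hat R^u_k=\prod_{j=1}^d\Big(1-\frac{|k_j|}N\Big)^{-1}\hat R^b_k,\tag{2}$$
where the sum runs over the $t$ for which both sites are observed.

Let $K\subseteq[-1,1]^d$ be a compact convex set with nonempty interior and $K=-K$. Put $\Lambda_x=xK\cap\mathbb Z^d$. We retain the lags in $\Lambda_n$, so the cube $K=[-1,1]^d$ gives the truncation used in [4].

Let $\mathcal E$ be the class of functions $F(u)=\int_{\mathbb R^d}\varphi(\xi)e^{i\langle u,\xi\rangle}d\xi$ with $\varphi\in C^\infty(\mathbb R^d)$ supported in $K$. Define
$$J(F)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\log^+|F(u)|\,du,\qquad \kappa=\inf_{F\in\mathcal E,\ |F(0)|>1}\frac{J(F)}{(\log|F(0)|)^{d+1}}.\tag{3}$$
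Fix $\chi\in\mathcal E$ whose $\varphi$ is a probability density, so that $|\chi|\le\chi(0)=1$. Write $h(x)=\max_{\xi\in K}\langle x,\xi\rangle$, $K^\circ=\{h\le1\}$ and $\gamma_j=\int_0^{\pi/2}\cos^j\phi\,d\phi$. Let $v_j$ be the volume of the unit ball of $\mathbb R^j$.

**Proposition 1.** *We have $(2\pi)^{-d}\gamma_{d+1}\operatorname{vol}(K^\circ)\le\kappa<\infty$. If $K$ is the Euclidean unit ball, then*
$$\kappa=\frac{v_{d+1}}{2(2\pi)^d}.$$
*In particular, $\kappa=1/4$ for $K=[-1,1]$.*

*Proof.* The tools are classical: Jensen's inequality in a slit plane, and the limiting Dolph–Chebyshev pattern [10].

Finiteness follows by taking $F=2\chi$. Let $F\in\mathcal E$ with $A=\log|F(0)|>0$, and let $x\in\mathbb R^d$. Consider the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$. There $\operatorname{Re}\sqrt{1-z^2}\ge|\operatorname{Im}z|$ and $|F(zx)|\le Ce^{h(x)|\operatorname{Im}z|}$. Hence $F(zx)\exp(-h(x)\sqrt{1-z^2})$ is bounded and holomorphic. The map $z=2\zeta/(1+\zeta^2)$ sends the unit disc onto this domain, so Jensen's inequality gives
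$$A-h(x)\le\frac1{2\pi}\int_0^{2\pi}\log^+|F(x/\cos\phi)|\,d\phi .$$
Average over $x\in AK^\circ$, where $h$ has mean $dA/(d+1)$. This yields
$$\frac A{d+1}\le\frac{2\gamma_d}{\pi A^d\operatorname{vol}(K^\circ)}\,(2\pi)^dJ(F).$$
The lower bound follows from $(d+1)\gamma_d\gamma_{d+1}=\pi/2$. For the ball it has the stated value, because $2v_d\gamma_{d+1}=v_{d+1}$.

For the reverse inequality on the ball, take $0<b<1$ and
$$F(u)=\chi((1-b)u)\cos\sqrt{b^2\|u\|^2-A^2}.$$
The cosine extends to an entire function bounded by $\exp(A+b\|\operatorname{Im}u\|)$. Thus $F\in\mathcal E$ by the Paley–Wiener–Schwartz theorem. Moreover, $F(0)=\cosh A$ and $\log^+|F(u)|\le(A^2-b^2\|u\|^2)_+^{1/2}$. The last function has integral $b^{-d}A^{d+1}v_{d+1}/2$. Let $A\to\infty$ and $b\to1$. $\square$

Our main result is the following.

**Theorem 2.** *Assume (A1)–(A3), fix $\varepsilon\in(0,1)$, and put*
$$n_N^*=N\left(\frac{\kappa\,(\log\log N)^{d+1}}{d^{\,d+2}\log N}\right)^{1/d}.\tag{4}$$
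*Then w.h.p. both of the following statements hold.*

1. *For every $n\le(1-\varepsilon)n_N^*$, the matrices $\hat R^u_k$, $k\in\Lambda_n$, are covariances of a real stationary field with coercive spectral density.*
2. *For every $n$ with $(1+\varepsilon)n_N^*\le n<N$, they are not covariances of any stationary field. In fact, $[\hat R^u_{s-t}]_{s,t\in\Lambda_{n/2}}$ has a negative eigenvalue.*

We deduce it from a quantitative statement. Let $\mathcal P_x$ be the set of $m\times m$ trigonometric polynomials $P(\theta)=\sum_{k\in\Lambda_x}P_ke^{i\langle k,\theta\rangle}$ with $P(\theta)\succeq0$ for all $\theta$ and $\int\operatorname{tr}P=1$. Put
$$Y(\theta)=N^{-d/2}\sum_{t\in\{1,\dots,N\}^d}y(t)e^{-i\langle t,\theta\rangle},\qquad Q(P)=\int Y^*PY.$$
For $P\in\mathcal P_n$ we have $Q(P)=\sum_k\operatorname{tr}(P_k\hat R^b_k)\ge0$. The unbiased counterpart and its minimum are
$$Q^u(P)=\sum_{k\in\Lambda_n}\operatorname{tr}(P_k\hat R^u_k),\qquad \lambda_n=\min_{P\in\mathcal P_n}Q^u(P).$$

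**Theorem 3.** *Assume (A1)–(A3), and let $n=f(N)$ satisfy $n/n_N^*\to\alpha\in(0,\infty)$. Then*
$$\lambda_n=\begin{cases}\ \ (n/N)^{\alpha^{d/(d+1)}+o_P(1)}&\text{if }\alpha<1,\\[2pt] -(n/N)^{1+o_P(1)}&\text{if }\alpha>1.\end{cases}$$
*If $\alpha>1$, then w.h.p. $[\hat R^u_{s-t}]_{s,t\in\Lambda_{n/2}}$ has a negative eigenvalue.*

The proof needs five lemmas. Throughout, $n$ is as in Theorem 3 and $N$ is large. Define $L$ and $a$ by
$$L=N/n,\qquad \kappa L^da^{d+1}=d\log N.\tag{5}$$
From (4),
$$\log L\sim\frac{\log\log N}d,\qquad a\sim\alpha^{d/(d+1)}\log L.\tag{6}$$
In particular, $a\to\infty$, $a=L^{o(1)}$, and both $(aL)^d$ and $a^{d+1}$ are $o(\log N)$.

After rescaling $y$, we may assume $I\preceq\Phi\preceq CI$. The covariance matrix $\Sigma$ of the stacked data vector $\mathbf y$ then satisfies $I\preceq\Sigma\preceq CI$.

We use the following consequence of [11, Lemma 1]. If $\xi$ is a centered real Gaussian vector with covariance at most $CI$, then for every Hermitian $H\succeq0$ and every $x>0$,
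$$\Pr\{\xi^*H\xi>3C(\operatorname{tr}H+x\|H\|)\}\le e^{-x}.\tag{7}$$

Finally, let $\Delta_n(s)=\sin^2(ns/2)/(n\sin^2(s/2))$ be the Fejér kernel, whose Fourier coefficients are $(1-|k|/n)_+$. Let $\sigma_j$ denote convolution with $\Delta_n$ in the variable $\theta_j$. Each $\sigma_j$ maps $\mathcal P_n$ into itself.

**Lemma 1.** *Suppose the noise is Gaussian. Let $P\succeq0$ be a continuous matrix function, $p=\operatorname{tr}P$, and $\eta>0$. Then*
$$\Pr\{Q(P)\le\eta\}\le\exp\left(L^d-\frac{N^d}2\int\log\Big(1+\frac{p(\theta)+p(-\theta)}{\eta n^d}\Big)d\mu(\theta)\right).$$

*Proof.* Let $T(P)$ be the block matrix with blocks $\int Pe^{i\langle s-t,\theta\rangle}$, indexed by the observed sites. It is a compression of the operator of multiplication by $P$. Put $S(\theta)=P(\theta)+\overline{P(-\theta)}$. Then $T(S)=2\operatorname{Re}T(P)$ and $N^dQ(P)=\frac12\mathbf y^\top T(S)\mathbf y$. For $\tau>0$,
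$$\mathbb E e^{-\tau N^dQ(P)}=\det(I+\tau\Sigma T(S))^{-1/2}\le\det T(I+\tau S)^{-1/2}.$$
Apply Jensen's inequality to the spectral measure of multiplication by $I+\tau S$ at each eigenvector of its compression, and sum. We obtain
$$\log\det T(I+\tau S)\ge\operatorname{tr}T(\log(I+\tau S))=N^d\!\int\log\det(I+\tau S)\ge N^d\!\int\log(1+\tau\operatorname{tr}S).$$
Markov's inequality with $\tau=1/(\eta n^d)$ completes the proof. $\square$

The next lemma transfers Gaussian estimates to general noise.

**Lemma 2.** *Let $\mathcal N$ be a nonrandom family of at most $N^C$ continuous matrix functions $P\succeq0$ with $\int\operatorname{tr}P=1$. Let $X$ be either the maximum or the minimum of $Q$ over $\mathcal N$, and let $X'$ be the same variable under Gaussian noise. Let $x_N>0$ satisfy $|\log x_N|=o(\log N)$.*

*If $X'\le x_N$ w.h.p., then $X\le2x_N$ w.h.p. If $X'\ge x_N$ w.h.p., then $X\ge x_N/2$ w.h.p.*

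*Proof.* Put $\beta_s=N^{-d/2}\sum_{t\in\{1,\dots,N\}^d}\|M(t-s)\|$. By (A1), $\sup_s\beta_s\le CN^{-d/2}$ and $\sum_s\beta_s\le CN^{d/2}$. Hence $\sum_s\beta_s^{2+\delta}\le CN^{-d\delta/2}$.

The element $P^{1/2}Y$ of $L^2(\mu)$ is linear in the noise, and its dependence on $\mathbf e(s)$ has norm at most $\beta_s$. On a real Hilbert space, the first three derivatives of $\sqrt{1+\|\cdot\|^2}$ are bounded. So the $j$th derivative of $g_P=\sqrt{1+Q(P)}$ in $\mathbf e(s)$ has norm at most $C\beta_s^j$, for $j=1,2,3$.

Let $\tau=N^{\delta/8}$ and
$$S=\pm\tau^{-1}\log\sum_{P\in\mathcal N}e^{\pm\tau g_P},$$
with the upper sign for the maximum and the lower sign for the minimum. Then $|S-\sqrt{1+X}|\le C\tau^{-1}\log N$. The $j$th derivative of $S$ in $\mathbf e(s)$ has norm at most $C\tau^{j-1}\beta_s^j$.

The interval $[\sqrt{1+x_N},\sqrt{1+2x_N}]$ has length at least $N^{-o(1)}$. Choose a smooth step $\psi$ that rises from $0$ to $1$ on its middle third, with $|\psi^{(j)}|\le\tau^j$ for $j\le3$.

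Replace the $\mathbf e(s)$ by independent Gaussian vectors one at a time, expanding $\psi(S)$ to second order about $\mathbf e(s)=0$. The terms of order at most two have equal expectations. The remainder is at most $C\min(z^2,z^3)\le Cz^{2+\delta}$, where $z=\tau\beta_s\|\mathbf e(s)\|$. The total change in $\mathbb E\psi(S)$ is therefore at most $C\tau^3N^{-d\delta/2}=o(1)$. The passage to infinitely many replacements is justified by the first derivative bound and $\sum_s\beta_s<\infty$.

This proves the first claim. For the second, use the interval $[\sqrt{1+x_N/2},\sqrt{1+x_N}]$. $\square$

**Lemma 3.** *W.h.p., every matrix trigonometric polynomial $P$ of degree at most $2n$ in each variable satisfies*
$$|Q(P)|\le Ca^{d+1}\int\|P\|.$$

*Proof.* Convolution with $\prod_j(2\Delta_{4n}-\Delta_{2n})(\theta_j)$ reproduces $P$. The modulus of this kernel is at most $D=\prod_j(2\Delta_{4n}+\Delta_{2n})(\theta_j)$, which satisfies $\int D=3^d$ and $D\le(10n)^d$. Hence
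$$|Q(P)|\le\int(\|P\|*D)\,\|Y\|^2\le\sup_\omega Q(D(\cdot-\omega)I)\int\|P\|.$$
The function under the supremum is a nonnegative trigonometric polynomial of degree at most $4n$ in each variable. By Bernstein's inequality, its supremum is at most twice its maximum on a fixed grid of $O(n^d)$ points.

At each grid point it is a nonnegative quadratic form in $\mathbf y$, with trace $3^dm$ and norm at most $(10/L)^d$. For Gaussian noise, (7) with $x=(d+1)\log N$ bounds the maximum w.h.p. by $C(1+L^{-d}\log N)\le Ca^{d+1}$. Lemma 2, applied after division by $3^dm$, gives the general case. $\square$

Next we show that the minimum of $Q$ over $\mathcal P_n$ is $e^{-(1+o_P(1))a}$, starting with the lower bound.

**Lemma 4.** *For every $\varepsilon\in(0,1/4)$, w.h.p. $Q(P)>e^{-(1+3\varepsilon)a}$ for all $P\in\mathcal P_n$.*

*Proof.* Put $\eta=e^{-(1+3\varepsilon)a}$ and $\eta_1=e^{-(1+2\varepsilon)a}$.

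*Step 1: localization.* Choose $c_0>0$ with $[-2c_0,2c_0]^d\subseteq K$. Let $\ell=\lceil a\rceil$ and $r=\lfloor c_0\varepsilon n/\ell\rfloor$. Let $g$ be the function
$$\prod_{j=1}^d\left(\frac{\sin(r\theta_j/2)}{r\sin(\theta_j/2)}\right)^{2\ell}$$
normalized to have integral one. Its frequencies lie in $\Lambda_{\varepsilon n/2}$.

Each factor is a nonnegative trigonometric polynomial of degree at most $\ell r$ with value $1$ at the origin, so its mean is at least $1/(2\ell r+1)$. Each factor is also at most $(\pi/(r|\theta_j|))^{2\ell}$. Hence the mass of $g$ on $\{|\theta|>\pi e^2/r\}$ is at most $C\ell e^{-4\ell}\le\eta$.

For the $n^d$ points $\omega$ of the grid $(2\pi/n)\mathbb Z^d$ in $\mathbb T^d$, put $W_\omega=\{|\theta-\omega|\le C_1a/n\}$. Choose $C_1$ so that every cube of half-side $\pi e^2/r$ lies in some $W_\omega$. Define
$$\mathcal C_\omega=\Big\{P\in\mathcal P_{(1+\varepsilon/2)n}:\ \int_{W_\omega^c}\operatorname{tr}P\le2\eta\Big\}.$$

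Suppose $P\in\mathcal P_n$ and $Q(P)\le\eta$. Put $P^\xi=g(\cdot-\xi)P$. As $\xi$ ranges over $\mathbb T^d$, the positive quantity $\int\operatorname{tr}P^\xi$ has mean one, whereas
$$Q(P^\xi)+\int_{|\theta-\xi|>\pi e^2/r}\operatorname{tr}P^\xi$$
has mean at most $2\eta$. For some $\xi$, the second quantity is thus at most $2\eta$ times the first. Normalizing this $P^\xi$ gives an element of some $\mathcal C_\omega$ on which $Q\le2\eta$.

*Step 2: a small net.* An element of $\mathcal C_\omega$ has at most $(4n+1)^d$ coefficients, each of norm at most one. On $W_\omega$, its frequencies satisfy $|\langle k,\theta-\omega\rangle|\le2dC_1a$. Its Taylor polynomial at $\omega$ of degree $q=\lceil C_2a\rceil$ therefore approximates it in $L^1(W_\omega)$ to within
$$(4n+1)^d\mu(W_\omega)\frac{(2dC_1a)^{q+1}}{(q+1)!}\le\frac\eta4,$$
provided $C_2$ is large.

These Taylor polynomials lie in a ball of radius $2$ in a normed space of dimension $O(a^d)$. That ball is covered by $(C/\eta)^{O(a^d)}=e^{O(a^{d+1})}=N^{o(1)}$ balls of radius $\eta/4$. For each small ball containing the Taylor polynomial of an element of $\mathcal C_\omega$, select one such element. We obtain a nonrandom set $\mathcal N_\omega\subseteq\mathcal C_\omega$ of size $N^{o(1)}$. Every element of $\mathcal C_\omega$ is within $\eta$ of $\mathcal N_\omega$ in $L^1(W_\omega)$, and hence within $5\eta$ in $L^1(\mathbb T^d)$.

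We have $2\eta+Ca^{d+1}\eta<\eta_1/2$. By Step 1 and Lemma 3, it suffices to show that w.h.p. $Q\ge\eta_1/2$ on $\bigcup_\omega\mathcal N_\omega$. By Lemma 2, it suffices to show that w.h.p. $Q\ge\eta_1$ on this set when the noise is Gaussian.

*Step 3: one polynomial.* Fix $P\in\mathcal C_\omega$ and put $p=\operatorname{tr}P/(\eta_1n^d)$. Since $\mu(W_\omega)\le C(a/n)^d$, the maximum of $p$, attained at some $\theta_*$, satisfies
$$e^{(1+\varepsilon)a}\le p(\theta_*)\le5^d/\eta_1=N^{o(1)}.$$
With $n'=(1+\varepsilon)n$, the function
$$F(u)=p\Big(\theta_*+\frac u{n'}\Big)\,\chi\Big(\frac{\varepsilon u}{2(1+\varepsilon)}\Big)$$
belongs to $\mathcal E$, by convexity of $K$. The decay of $\chi$ gives $|F|\le1$ outside $[-\pi n',\pi n']^d$. Thus $J(F)\le(n')^d\int\log^+p$. By (3) and (5),
$$N^d\int\log^+p\ \ge\ \frac{L^d}{(1+\varepsilon)^d}\,\kappa\,((1+\varepsilon)a)^{d+1}=(1+\varepsilon)d\log N.$$
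The complement of $W_\omega$ contributes at most $N^d\int_{W_\omega^c}p\le L^d$ to the left side.

If $W_\omega$ and $-W_\omega$ are disjoint, both contribute to the integral in Lemma 1, and
$$\Pr\{Q(P)\le\eta_1\}\le N^{-(1+\varepsilon)d+o(1)}.$$
There are only $O(a^d)$ other grid points $\omega$. For these, Lemma 1 gives the bound $N^{-d/2+o(1)}$. A union bound over all the sets $\mathcal N_\omega$ completes the proof. $\square$

For the upper bound we also need to know that the dip disappears after Fejér smoothing. Let $E_{11}$ be the matrix whose only nonzero entry is a one in position $(1,1)$.

**Lemma 5.** *For every $\varepsilon\in(0,1/4)$, w.h.p. there is a scalar trigonometric polynomial $U$ with frequencies in $\Lambda_{n/2}$ such that $P=|U|^2E_{11}\in\mathcal P_n$ and*
$$Q(P)\le e^{-(1-2\varepsilon)a},\qquad Q(\sigma_1P)\ge a^{-3d-6}.$$

*Proof.* *Step 1: the window.* Fix $F\in\mathcal E$ with $A=\log|F(0)|>0$ and $J(F)\le(1+\varepsilon)\kappa A^{d+1}$. Put
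$$\ell=\Big\lceil\frac{(1-\varepsilon)a}{2A}\Big\rceil,\qquad r=\frac n{2\ell},\qquad G(\theta)=\sum_{j\in\mathbb Z^d}F(r(\theta+2\pi j)),\qquad V=G^\ell.$$
By Poisson summation, $G$ has frequencies in $\Lambda_r$, so $V$ has frequencies in $\Lambda_{n/2}$. Since $F$ is a Schwartz function, on $[-\pi,\pi]^d$ we have
$$|G(\theta)-F(r\theta)|\le Cr^{-d-1},\qquad |G(\theta)|\le C(1+r|\theta|)^{-d-1}.\tag{8}$$
Using $|V(0)|^2\le(n+1)^d\int|V|^2$ for the lower bound, and $\int|G|^2\le Cr^{-d}$ for the upper bound, we get
$$cn^{-d}e^{(1-\varepsilon)a}\le\int|V|^2\le Cr^{-d}\max|V|^2.\tag{9}$$

Let $\rho=N^{\varepsilon/2-1}$, and let $\Omega\subset[1,2]^d$ be a $3\rho$-separated set with at least $c\rho^{-d}$ points. Put $p=|V|^2/\int|V|^2$ and $P_\omega=p(\cdot-\omega)E_{11}$. By Lemma 2, it suffices to prove that, for Gaussian noise, w.h.p.
$$\min_{\omega\in\Omega}Q(P_\omega)\le Ca^{d+1}e^{-(1-\varepsilon)a},\qquad \min_{\omega\in\Omega}Q(\sigma_1P_\omega)\ge a^{-3d-5}.\tag{10}$$
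From now on the noise is Gaussian.

*Step 2: a determinant bound.* Let $\mathbf y_1\in\mathbb R^{N^d}$ collect the observations of the first channel. Put $u_\theta=N^{-d/2}(e^{i\langle t,\theta\rangle})_t$ and
$$H_\omega=N^d\int|V(\theta-\omega)|^2u_\theta u_\theta^*\,d\mu(\theta),\qquad\text{so that}\qquad Q(P_\omega)=\frac{\mathbf y_1^*H_\omega\mathbf y_1}{N^d\int|V|^2}.\tag{11}$$
Let $\Pi_\omega$ be the orthogonal projection onto the span of the $u_\xi$ with $\xi\in(2\pi/N)\mathbb Z^d$ and $|\xi-\omega|\le\rho$. Put $B_\omega=\Pi_\omega H_\omega\Pi_\omega$.

The matrix $H_\omega$ is unitarily equivalent to $H_0$. With $N'=N+n$, the latter is a principal submatrix of the multilevel circulant with eigenvalues $|V(2\pi j/N')|^2$, $j\in(\mathbb Z/N'\mathbb Z)^d$. By interlacing, these numbers dominate the eigenvalues of $B_\omega$ when both lists are in decreasing order.

Since $N'/r\sim2\ell L\to\infty$, (8) and Riemann sums give
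$$\sum_j\log^+|G(2\pi j/N')|=(2\ell L)^d(J(F)+o(1)),\qquad \sum_j\min(1,|G(2\pi j/N')|)\le C(aL)^d.$$
Also $\log(1+|G|^{2\ell})\le2\ell\log^+|G|+\min(1,|G|)$. Using (5) and $(1+\varepsilon)(1-\varepsilon)^d<1$, we obtain
$$\log\det(I+B_\omega)\le(1-\varepsilon)d\log N,\qquad \operatorname{tr}B_\omega(I+B_\omega)^{-1}\le C(aL)^d=o(\log N).\tag{12}$$

*Step 3: independent trials.* The covariance of $\mathbf y_1$ lies between $I$ and $CI$. We may therefore realize $\mathbf y_1=w+z$, where $w$ is standard Gaussian and $z$ is an independent centered Gaussian vector with covariance at most $CI$.

For Fourier frequencies $\xi\in(0,\pi)^d$, the variables $u_\xi^*w$ are independent standard complex Gaussians. Hence, given $z$, the variables $Z_\omega=\mathbf y_1^*B_\omega\mathbf y_1$, $\omega\in\Omega$, are independent, and
$$\mathbb E[e^{-Z_\omega}\mid z]=\det(I+B_\omega)^{-1}\exp\big(-z^*B_\omega(I+B_\omega)^{-1}z\big).$$
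By (12), the quadratic form in $z$ has expectation $o(\log N)$, uniformly in $\omega$. By Markov's inequality, w.h.p. it is at most $(\varepsilon/4)\log N$ for at least half of the $\omega\in\Omega$. For each such $\omega$,
$$\Pr\{Z_\omega\le d\log N\mid z\}\ge\mathbb E[e^{-Z_\omega}\mid z]-N^{-d}\ge\tfrac12N^{-(1-\varepsilon)d-\varepsilon/4}.$$
There are at least $cN^{(1-\varepsilon/2)d}$ such trials, and the product of this number with the last bound tends to infinity. Thus w.h.p. $\min_\omega Z_\omega\le d\log N$.

*Step 4: leakage.* Put $B'_\omega=(I-\Pi_\omega)H_\omega(I-\Pi_\omega)$. Then
$$\operatorname{tr}B'_\omega=N^d\int|V(\theta-\omega)|^2\,\|(I-\Pi_\omega)u_\theta\|^2\,d\mu(\theta).$$
If $|\theta-\omega|\le\rho/2$, summing the tails of the squared Dirichlet kernel gives $\|(I-\Pi_\omega)u_\theta\|^2\le C/(N\rho)=CN^{-\varepsilon/2}$. This region contributes $o(1)$, because $N^d\int|V|^2\le C^\ell(N/r)^d=N^{o(1)}$. If $|\theta-\omega|>\rho/2$, then (8) gives $|G(\theta-\omega)|\le N^{-\varepsilon/2}$. This region contributes at most $N^{d-\varepsilon\ell}=o(1)$.

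So $\operatorname{tr}B'_\omega=o(1)$ uniformly in $\omega$. By (7), w.h.p. $\mathbf y_1^*B'_\omega\mathbf y_1\le\log N$ for all $\omega\in\Omega$. For the $\omega$ found in Step 3,
$$\mathbf y_1^*H_\omega\mathbf y_1\le2Z_\omega+2\mathbf y_1^*B'_\omega\mathbf y_1\le(2d+2)\log N.$$
Together with (5), (9) and (11), this proves the first inequality in (10).

*Step 5: smoothing.* By (9), $p$ attains a maximum of at least $c(n/a)^d$ at some point $\theta_*$. By Bernstein's inequality, $p\ge c(n/a)^d$ on a cube $|\theta-\theta_*|\le c_1/n$.

Put $b=a^{d+2}$. For $|s|\le2b/n$ we have $\Delta_n(s)\ge nb^{-2}\sin^2(ns/2)$. The integral of $\sin^2(ns/2)$ over any interval of length $2c_1/n$ is at least $c/n$. It follows that
$$\sigma_1p(\theta)\ge c(n/a)^db^{-2}\ge n^da^{-3d-5}$$
whenever $|\theta_1-\theta_{*1}|\le b/n$ and $|\theta_j-\theta_{*j}|\le c_1/n$ for $j\ge2$. This set has measure at least $ca^{d+2}n^{-d}$. Lemma 1 and (5) now give
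$$\Pr\{Q(\sigma_1P_\omega)\le a^{-3d-5}\}\le\exp(L^d-cL^da^{d+2})=o(N^{-d}).$$
A union bound over $\Omega$ proves the second inequality in (10). $\square$

*Proof of Theorem 3.* For $k\in\Lambda_n$, the operator $L^{-1}(1-\sigma_j)$ multiplies the coefficient $P_k$ by $|k_j|/N$. Thus (2) gives the exact identity
$$Q^u(P)=Q\Big(\prod_{j=1}^d\big(1-L^{-1}(1-\sigma_j)\big)^{-1}P\Big).$$
Each $1-\sigma_j$ has norm at most $2$ on $L^1$. Expand the inverses in Neumann series and apply Lemma 3. W.h.p., uniformly over $P\in\mathcal P_n$,
$$Q^u(P)=\Big(1+\frac dL\Big)Q(P)-\frac1L\sum_{j=1}^dQ(\sigma_jP)+O\Big(\frac{a^{d+1}}{L^2}\Big).\tag{13}$$
In particular,
$$|Q^u(P)-Q(P)|\le Ca^{d+1}/L=L^{-1+o(1)}.\tag{14}$$

Put $\beta=\alpha^{d/(d+1)}$. Lemmas 4 and 5 and (6) give $\min_{\mathcal P_n}Q=L^{-\beta+o_P(1)}$. If $\alpha<1$, the error in (14) is negligible in comparison, and the claim follows.

If $\alpha>1$, choose $\varepsilon\in(0,1/4)$ with $(1-2\varepsilon)\beta>1$, and take $P=|U|^2E_{11}$ from Lemma 5. Every $Q(\sigma_jP)$ is nonnegative, so (13) gives, w.h.p.,
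$$Q^u(P)\le L^{-(1-2\varepsilon)\beta+o(1)}-\frac{a^{-3d-6}}L+L^{-2+o(1)}\le-\frac{a^{-3d-6}}{2L}.$$
On the other hand, $Q\ge0$ and (14) give $\lambda_n\ge-Ca^{d+1}/L$. Hence $\lambda_n=-L^{-1+o_P(1)}$. Finally, writing $U=\sum_{t\in\Lambda_{n/2}}U_te^{-i\langle t,\theta\rangle}$, we have
$$\sum_{s,t\in\Lambda_{n/2}}\overline{U_s}\,(\hat R^u_{s-t})_{11}\,U_t=Q^u(P)<0.\qquad\square$$

*Proof of Theorem 2.* The sets $\Lambda_n$ are nested. Statement 2 therefore follows from Theorem 3 with $n=\lceil(1+\varepsilon)n_N^*\rceil$. For statement 1 it suffices to take $n=\lfloor(1-\varepsilon)n_N^*\rfloor$, for which $\lambda_n>0$ w.h.p.

Consider all everywhere positive definite matrix trigonometric polynomials $\Psi=\sum_k\Psi_ke^{-i\langle k,\theta\rangle}$, of arbitrary degree. Their coefficient families $(\Psi_k)_{k\in\Lambda_n}$ form a convex cone in a finite-dimensional real space.

Suppose $(\hat R^u_k)_{k\in\Lambda_n}$ lies outside this cone. By separation, there is a nonzero Hermitian-valued $P$, with frequencies in $\Lambda_n$, such that $Q^u(P)\le0$ and $\int\operatorname{tr}(P\Psi)\ge0$ for all such $\Psi$. The second property forces $P\succeq0$. After normalization, the first contradicts $\lambda_n>0$.

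Hence some $\Psi$ matches the unbiased lags. Since these are real, $(\Psi(\theta)+\overline{\Psi(-\theta)})/2$ matches them too, and it is the coercive spectral density of a real field. $\square$

Theorem 1 follows on taking $K=[-1,1]$, for which $\kappa=1/4$. Indeed, a coercive density has positive definite Toeplitz matrices, and the matrix in statement 2 is a principal submatrix of $\hat T_n$.

**Remark 2.** Removing only a fixed fraction of the bias does not move the threshold. For fixed $q\in(0,1]$, the lags $(1-q)\hat R^b_k+q\hat R^u_k$ correspond to the form $Q+q(Q^u-Q)$. The correction terms in (13) and (14) are multiplied by $q$, so Theorems 1–3 hold unchanged.

**Remark 3.** For planar fields truncated to a disc, Proposition 1 gives $\kappa=1/(6\pi)$, so that
$$n_N^*=N\sqrt{\frac{(\log\log N)^3}{96\pi\log N}}.$$
For the cube with $d\ge2$, the threshold is sharp with the constant (3), but we do not have a closed form for that constant. It lies between the lower bound of Proposition 1 and the value for the ball. For $d=2$ this gives $1/(3\pi^2)\le\kappa\le1/(6\pi)$.

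### 3.1 Multidimensional covariance extension

Let $m=1$. The weighted maximum entropy problem of [2] seeks a spectrum that matches prescribed covariances on $\Lambda_n$ exactly. By [2, Theorem 2.4], it has a solution if and only if the prescribed covariances pair strictly positively with every nonzero nonnegative trigonometric polynomial with frequencies in $\Lambda_n$. For the unbiased lags this condition is $\lambda_n>0$. Thus, when $f(N)/n_N^*\to\alpha$, the problem is w.h.p. solvable if $\alpha<1$ and w.h.p. unsolvable if $\alpha>1$.

For $d\ge2$, positivity of the multilevel Toeplitz matrix does not in general imply that an extension exists [12]. Theorem 2 shows that, for unbiased sample covariances, the two properties nevertheless fail at asymptotically the same truncation point.

Theorem 3 also gives the cost of repair. Adding $qI$ to $\hat R^u_0$ increases $\lambda_n$ by exactly $q$. For $1<\alpha<\infty$, the diagonal loading needed to restore solvability is therefore $(n/N)^{1+o_P(1)}$.

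## 4 Conclusions

The unbiased sample covariances of a coercive linear time series remain a covariance sequence up to lag $(1+o_P(1))N(\log\log N)^2/(4\log N)$, and no further. Formula (4) gives the corresponding threshold for $\mathrm M^2$ fields. To first order, it does not depend on the filter, the number of channels or the law of the noise. Failure occurs when the bias correction, of size about $n/N$, outweighs the biased quadratic form at the deepest dip of the periodogram.

The results are asymptotic, and the proofs involve iterated logarithms, so (4) should not be read as an accurate rule for moderate $N$. The fluctuations around the threshold, and the case of spectra with zeros, are not treated here.
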